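\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cind}{\perp\!\!\!\perp}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bS}{\mathbf S}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1}\ }
\newcommand{\step}[1]{\medskip\noindent{\it #1}\ }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{When Can a Witness Be Believed?\\ Faithfulness without Missing Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal conclusions drawn from conditional independencies rest on
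faithfulness, whose usual defence is that path cancellations have measure
zero. That defence is silent if no effect is exactly zero, because missing
edges then have measure zero too. We study when faithfulness survives in such
a world. Every edge is present and has a random strength, and we condition on
observing a dependence of size at most $\epsilon$. In any Bayesian network
with hidden variables and at least $r$ levels per variable, we show that a
cancellation has probability at most $\epsilon^{(r-1)(r-2)/2-o(1)}$. This
exponent is the same for all graphs and is optimal to leading order. With
uniformly distributed strengths, faithfulness then holds with conditional
probability tending to one whenever fewer than about $r^2/2$ edges need to be
cut. In a nonparametric model with continuous variables it holds however many
need to be cut. For covariate adjustment certified by a witness, with an
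$\ell$-level treatment and arbitrary discrete covariates, we find the exact
threshold: the certificate is reliable if the outcome has fewer than
$(\ell+1)/2$ unadjusted causes. Above the threshold it can fail, no matter how
many witnesses agree.
\end{abstract}

\section{Contribution}

We give conditions under which a weak observed dependence is evidence for a
weak causal connection. Our motivating target is the average causal effect
(ACE) of a treatment $X$ on an outcome $Y$,
\[
E[Y\mid do(X=x)]-E[Y\mid do(X=x')].
\]
Familiarity with causal graphs and d-separation \citep{sgs} is assumed.

The Witness Protection Program (WPP) of \citet{wpp} replaces missing edges by
edges of bounded strength. It is motivated by two beliefs. The first is that a
near independence points to weak edges rather than to strong paths that cancel
(their Section 3.3). The second is that agreement among many witnesses should
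drive the inferred strengths to zero (their Section 5.2). The first belief is
needed by every user of constraint-based causal discovery who doubts that
effects are ever exactly zero. We derive it from a prior under which all edges
are present, and we show that the second is false in general.

There are three main results.
\begin{enumerate}
\item {\it The cost of a cancellation.} If all variables have at least $r$
levels, an independence that is not entailed by the graph holds to within
$\epsilon$ with probability at most $\epsilon^{\binom{r-1}{2}-o(1)}$. This is
true for every graph and every conditioning set. No exponent above
$\binom r2$ is possible.
\item {\it Faithfulness as a conclusion.} Suppose that a pattern of near
independencies is observed, and that it could be produced by cutting fewer
than $\binom{r-1}{2}$ edges of uniformly distributed strength. Then, with
conditional probability tending to one, the graph of the non-negligible edges
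has exactly that pattern. In our continuous model there is no restriction on
the number of edges.
\item {\it A sharp threshold for witnesses.} If nothing is assumed about the
distribution of the covariates, the critical number of unadjusted causes of
$Y$ is $(\ell+1)/2$, where $\ell$ is the number of treatment levels. Adding
witnesses does not raise it.
\end{enumerate}

Section \ref{sec:back} reviews the background. Section \ref{sec:method}
defines the prior and contains the first two results. Section \ref{sec:ace}
contains the third. Proofs are collected in Appendix A.

\section{Background: Witnesses, Faithfulness and Measure Zero}
\label{sec:back}

A distribution is {\it faithful} to a directed acyclic graph (DAG) if each of
its conditional independencies is a d-separation. A typical use is the rule of
\citet{entner}, on which WPP is built. Let $W$ and $\bZ$ be pre-treatment
covariates.

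\medskip\noindent{\it {\bf Rule 1}: If $W\not\cind X\mid\bZ$ and
$W\cind Y\mid \bZ\cup\{X\}$, infer that
$P(y\mid do(x))=\sum_{z}P(y\mid x,z)P(z)$.}

\medskip\noindent The variable $W$ is called a {\it witness} for $\bZ$. The
original first premise is $W\not\cind Y\mid\bZ$. Together with the second
premise it implies the one above.

Faithfulness is usually justified by a theorem of \citet{sgs} for linear
models and of \citet{meek} for discrete ones: for a fixed graph, the unfaithful
parameters form a Lebesgue null set. \citet{boeken} give topological and
measure-theoretic extensions to much larger classes. To conclude from this
that an {\it observed} independence is structural, one gives positive prior
probability to graphs with missing edges. \citet{rw} objected that in
observational studies the prior probability of no confounding is negligible.
They showed that the Bayesian support for such conclusions can disappear when
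this probability is small relative to the sample size. If it is zero, a
missing edge and a cancellation are both null events, and the measure-zero
theorem cannot compare them.

One must compare neighbourhoods of these events instead. In the worst case
nothing can be said \citep{rssw,cornia}, and strong faithfulness \citep{zs}
excludes near cancellations by assumption. For linear Gaussian models,
\citet{uhler} show that near cancellations can have large volume, and
\citet{lin} compute its rate of decay for several families of graphs. In those
models an independence is a single equation, so where a cancellation is
possible its volume is at least of order $\epsilon$. The closest work in
spirit is that of \citet{bucur}, who use a prior that mixes weak and strong
coefficients in a linear Gaussian model and explore the posterior of the effect
numerically. We know of no earlier graph-independent exponent that grows with
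the number of levels. Nor do we know of a derivation of faithfulness, for
general graphs with hidden variables, from a prior without missing edges.

Comparing explanations by their volume exponents is the basic idea of singular
learning theory \citep{watanabe}. For a Markov chain our problem reduces to the
vanishing of a product of matrices, whose exponent is known from work on deep
linear networks \citep{aoyagi,lr}. The difficulty in a general graph is that
other paths, hidden variables and conditioning destroy the product structure.

\section{Methodology: Weak Edges instead of Missing Edges}
\label{sec:method}

\subsection{A Prior on Edge Strengths}

Let $\mathcal G$ be a DAG on a finite set $\mathbf V$ of variables, any of
which may be hidden. The graph may be complete. Variable $v$ has $r_v\ge2$
levels, and $r=\min_v r_v$. Fix $0<\eta<1/(4\max_v r_v)$.

Give each edge $e$ a {\it strength} $\sigma_e\in(0,1]$. Let $K(\sigma)$ be the
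polytope of all collections of conditional probability tables such that
\begin{itemize}
\item every entry is at least $\eta$;
\item for each edge $e=(u\to v)$, changing the value of $u$ alone changes the
conditional distribution of $v$ by at most $\sigma_e$ in total variation.
\end{itemize}
The second condition is the WPP constraint on the direct effect of the witness,
now imposed on every edge. The prior $\Pi$ draws the strengths independently,
and then draws the tables uniformly from $K(\sigma)$.

This prior is absolutely continuous. With probability one, therefore, every
edge matters and no independence holds beyond those entailed by $\mathcal G$.
The case $\sigma\equiv1$ is Meek's measure, restricted to entries of at least
$\eta$.

Edge $e$ has {\it weight} $a_e$ if $\Pi(\sigma_e\le t)\ge ct^{a_e}$ for some
$c>0$ and all small $t$. The value $a_e=\infty$ imposes no condition. For a set
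$F$ of edges, put $a(F)=\sum_{e\in F}a_e$. Uniform strengths, like the uniform
priors that \citet{wpp} place on their relaxation parameters, have weight one.
In that case $a(F)$ is the number of edges in $F$.

Let $\mathcal G_\delta$ be the subgraph of edges with $\sigma_e\ge\delta$. We
measure dependence by
\[
\dep(A,B\mid\bS)=\max_{a,b,s}\,\bigl|P(a,b\mid s)-P(a\mid s)P(b\mid s)\bigr| .
\]
Constants may depend on the graph, the numbers of levels, $\eta$ and the other
fixed parameters. They never depend on $\sigma$, $\delta$ or $\epsilon$. We
use the following fact repeatedly.

\medskip\noindent{\it {\bf (F)} If $\sigma_e\le t$ for all $e\in F$, the
observational and interventional distributions are within $O(t)$ of those of a
system with graph $\mathcal G-F$. Hence every d-separation of $\mathcal G-F$
has $\dep=O(t)$.}

\medskip\noindent To see this, freeze the argument $u$ in the table of $v$ for
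each edge $u\to v$ in $F$.

\subsection{The Cost of a Cancellation}

\begin{theorem}\label{th:cost}
Let $r\ge3$ and $0<\lambda<\binom{r-1}{2}$. There are constants $C$ and $b$
with the following property. For all $\sigma$, all $\delta\in(0,1]$ and all
$\epsilon>0$, if $A$ and $B$ are d-connected given $\bS$ in
$\mathcal G_\delta$, then
\[
\Pi\bigl(\dep(A,B\mid\bS)\le\epsilon\ \big|\ \sigma\bigr)\le
C\,\delta^{-b}\,\epsilon^{\lambda}.
\]
\end{theorem}

With $\sigma\equiv1$, this is a quantitative form of Meek's theorem. An
accidental independence is at least as rare as about $r^2/2$ simultaneous
coincidences, however many hidden variables are available to arrange it.
Counting the equations that define the independence does not prove this, as
they can be highly redundant. In the chain of Proposition \ref{pr:chain} below,
$\binom r2$ coincidences suffice to satisfy $(r-1)^2$ equations.

\subsection{Faithfulness as a Conclusion}

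By (F), weak edges produce a near independence with probability at least of
order $\epsilon^{a(F)}$. Theorem \ref{th:cost} shows when this beats every
cancellation.

Let $\mathcal I$ and $\mathcal D$ be lists of triples $(A,B\mid\bS)$. Let
$E(\epsilon,\kappa)$ be the event that $\dep\le\epsilon$ for every triple in
$\mathcal I$ and $\dep\ge\kappa$ for every triple in $\mathcal D$. A graph
{\it explains} the lists if all triples in $\mathcal I$ are d-separated in it
and all triples in $\mathcal D$ are d-connected.

\begin{theorem}\label{th:faith}
Suppose that $\mathcal G-F$ explains $(\mathcal I,\mathcal D)$ for some set $F$
of edges with $a(F)<\binom{r-1}{2}$. Then there is $\beta>0$ such that, for
every sufficiently small $\kappa>0$,
\[
\Pi\bigl(\mathcal G_{\epsilon^\beta}\text{ explains }(\mathcal I,\mathcal D)
\ \big|\ E(\epsilon,\kappa)\bigr)\longrightarrow1
\qquad\text{as }\epsilon\to0 .
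\]
The same holds for a finite mixture of such priors over different DAGs, all
with at least $r$ levels per variable, if one component admits such a set $F$.
\end{theorem}

The mixture allows the causal order and the hidden structure to be unknown.
Suppose the two lists cover all triples of observed variables. Then every
conclusion that FCI or any other sound constraint-based algorithm draws from
them is true of $\mathcal G_{\epsilon^\beta}$, with conditional probability
tending to one. By (F), any effect identified in this way is correct up to
$O(\epsilon^\beta)$.

Both theorems are optimal to leading order in $r$.

\begin{proposition}\label{pr:chain}
Let $\mathcal G$ be the chain $V_0\to\dots\to V_{r-1}$ with $r$ levels per
variable, and let $E_\epsilon=\{\dep(V_0,V_{r-1})\le\epsilon\}$.
\begin{enumerate}
\item[(a)] If $\sigma\equiv1$, then $\Pi(E_\epsilon)\ge c\,\epsilon^{\binom r2}$
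for small $\epsilon$.
\item[(b)] If $\Pi(\sigma_e\le t)=t^a$ for every edge, with $a>\binom r2$, then
\[
\lim_{\delta\to0}\ \limsup_{\epsilon\to0}\
\Pi(\mathcal G_\delta=\mathcal G\mid E_\epsilon)=1 .
\]
\end{enumerate}
\end{proposition}

\subsection{A Note on Continuous Variables}

The restriction on $a(F)$ disappears in a nonparametric model. Let every
variable take values in $[0,1)$. For each set $T$ of parents of $v$, let
$\phi_{v,T,1},\phi_{v,T,2},\dots$ list all products of mean-zero Haar functions
with one factor for each variable in $T\cup\{v\}$. Scale them to take values in
$\{0,\pm1\}$. Given the strengths, let the conditional density of $v$ be
\[
1+\sum_{T}\sigma_T\sum_k w_{v,T,k}\,\xi_{v,T,k}\,\phi_{v,T,k},
\qquad \sigma_T=\min_{u\in T}\sigma_{u\to v},\quad\sigma_\emptyset=1 .
\]
Here the $\xi$ are independent and uniform on $[-1,1]$. The $w$ are any
positive numbers with $\sum_{T,k}w_{v,T,k}\le1/2$. Define $\dep$ as before,
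with densities and a supremum.

\begin{corollary}\label{co:cont}
In this model, Theorem \ref{th:cost} holds for every $\lambda>0$, and Theorem
\ref{th:faith} holds whenever $a(F)<\infty$.
\end{corollary}

Thus uniform strengths suffice for faithfulness in every finite graph, with any
number of hidden confounders, none of which is ever absent.

\subsection{A Note on Finite Samples}

In the discrete model, take $n$ independent observations and put
$\epsilon_n=(\log n)/\sqrt n$. Let $\hat E_n$ be the event
$E(\epsilon_n,\kappa)$ computed from the empirical distribution. By Hoeffding's
inequality,
\[
E(\epsilon_n/2,2\kappa)\subseteq\hat E_n\subseteq E(2\epsilon_n,\kappa/2)
\]
outside an event whose probability decays faster than every power of $n$. The
proof of Theorem \ref{th:faith} compares powers of $\epsilon$, so the theorem
also holds conditionally on $\hat E_n$. By the tower property, among data sets
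that pass the tests, the {\it posterior} probability of a wrong conclusion
tends to zero in mean.

\section{Consequences for the Average Causal Effect}
\label{sec:ace}

\subsection{A Sharp Threshold for Rule 1}

Return to discrete variables. Suppose that $Y$ is the only child of $X$ and
has no children itself. All other variables, observed or hidden, are then
pre-treatment {\it covariates}. Let $X$ have $\ell$ levels. Let $\alpha$ be the
total weight of the edges into $Y$ from outside $\bZ\cup\{X\}$. With uniform
strengths, $\alpha$ is the number of unadjusted causes of $Y$.

Let $R_\epsilon$ be the event that Rule 1 fires at tolerance $\epsilon$:
\begin{enumerate}
\item[(i)] in every stratum $z$,
$\max_{w,x}|P(w,x\mid z)-P(w\mid z)P(x\mid z)|\ge\kappa$;
\item[(ii)] $\dep(W,Y\mid\bZ\cup\{X\})\le\epsilon$.
\end{enumerate}
Strata of probability zero are ignored. The constant $\kappa>0$ is fixed, and
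we assume that (i) has positive prior probability. The error of the rule is
\[
\bias=\max_{x,y}\Bigl|P(y\mid do(x))-\sum_zP(y\mid x,z)P(z)\Bigr| .
\]

\begin{theorem}\label{th:rule}
(a) Let the covariates have any fixed joint distribution, and draw only the
tables of $X$ and $Y$ from the prior. Then, for $0<2\epsilon\le\delta\le1$,
\[
\Pi(R_\epsilon,\ \bias>\delta)\le
C\,(\epsilon/\delta)^{(\ell+1)/2}\log(\delta/\epsilon),
\]
where $C$ does not depend on the covariate distribution. Consequently, if
$\alpha<(\ell+1)/2$, then
\[
\Pi(\bias\le\epsilon^\beta\mid R_\epsilon)\longrightarrow1
\qquad\text{for every }\ 0<\beta<1-\frac{2\alpha}{\ell+1}.
\]
(b) If all tables are drawn from the prior and $\alpha<\binom{r-1}{2}$, the
same limit holds for some $\beta>0$.
\end{theorem}

Neither condition involves the size of the graph. In (a), the witness, the
outcome and the hidden variables may all be binary, and the covariates may
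violate faithfulness among themselves in any way. As $\ell$ grows, the bias is
nearly of the order of the tolerance. The threshold in (a) is exact.

\begin{proposition}\label{pr:sharp}
Let $\ell\ge2$, and let $a_1,\dots,a_d>0$ have sum $\alpha>(\ell+1)/2$. There
is a system as in Theorem \ref{th:rule}(a), with $\bZ=\emptyset$ and a strictly
positive covariate distribution, in which $Y$ has $d$ hidden parents whose
strengths satisfy $\Pi(\sigma_k\le t)=t^{a_k}$, and
\[
\liminf_{\epsilon\to0}\ \Pi(\bias>\delta_0\mid R_\epsilon)>0
\]
for some $\delta_0>0$ and all sufficiently small $\kappa$.
\end{proposition}

Consider uniform strengths. For a binary treatment, which is the setting of
WPP, one unadjusted cause of $Y$ is always tolerated, and two can be too many.
If all variables have ten levels and are drawn from the prior, 35 are
tolerated.

\subsection{A Note on Agreeing Witnesses}

In the system of Proposition \ref{pr:sharp}, $W$ takes values $\pm1$. Hide it,
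and observe $m$ conditionally independent noisy copies $W_j\in\{\pm1\}$ with
$E[W_j\mid W]=W/2$. Add $m$ isolated covariates $Z_j$. The covariances of $W_j$
with $X$, and with $Y$ given $X$, are half those of $W$.

The $m$ pairs $(W_j,\{Z_j\})$ therefore pass Rule 1 together or fail together,
and they all report the same estimate. Given that they pass, the probability
that their common bias exceeds $\delta_0$ stays bounded away from zero as
$\epsilon\to0$, and it does not depend on $m$. Agreement among witnesses thus
cannot by itself justify sending the relaxation parameters of WPP to zero. Some
assumption must exclude a hidden bottleneck that the witnesses share.

\section{Conclusion}

Faithfulness does not require a belief in exact zeros. It is enough that the
size of an effect has a reasonable chance of being small, provided the
variables are rich enough to make a cancellation more expensive than a cut. For
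witnesses, the worst-case guarantee improves with the number of treatment
levels and not with the number of witnesses.

Some limits should be stated. The results are asymptotic in $\epsilon$, and
their constants may grow quickly with the graph. They are averages over a
prior, so they do not conflict with the impossibility of uniform consistency
\citep{rssw}. We locate the best graph-independent exponent only between
$\binom{r-1}{2}$ and $\binom r2$, and we do not settle the boundary case
$\alpha=(\ell+1)/2$. Finally, the thresholds are worst cases, and a particular
graph or covariate distribution may tolerate more.

\appendix
\section*{Appendix A. Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to
line. We write $[q]=\{1,\dots,q\}$.

\subsection*{Slices and Cascades}

The first lemma lets us study a convenient family of perturbations while the
remaining parameters are arbitrary.

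\begin{lemma}\label{le:slice}
Let $T_t$, for $t$ in a fixed cube, be a continuous family of invertible affine
maps of the space of tables, with determinants bounded by a constant. Suppose
that every element of $T_t^{-1}K(\sigma)$ has nonnegative entries and obeys the
strengths $2\sigma$. Then, for measurable $E\subseteq K(\sigma)$,
\[
\Pi(E\mid\sigma)\le C\sup_k\Leb\{t:T_tk\in E\}.
\]
\end{lemma}

\pf{} Write $K=K(\sigma)$, let $k_0$ be the collection of uniform tables, and
put $K^+=2K-k_0$. If $k\in T_t^{-1}K$ then $(k+k_0)/2\in K$, so $k\in K^+$.
Hence $\vol E\le C\vol\{k\in K^+:T_tk\in E\}$ for every $t$. Integrate over
$t$, apply Fubini's theorem, and use $\vol K^+=2^{\dim K}\vol K$. \done

The next notion replaces a product of matrices. Let $\theta_1,\theta_2,\dots$
be independent $q\times q$ matrices of independent standard normal variables.
A {\it cascade of length $0$ with base $m$} is a fixed diagonal $q\times q$
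matrix whose diagonal entries have absolute value at least $m$. A
{\it cascade of length $n$ with base $m$} is a $q\times q$ matrix $J$ whose
columns have the form
\[
J(\cdot,i)=y_i+J^{(i)}\,\theta_n(\cdot,i),\qquad i\in[q].
\]
Here $y_i$ is any function of $\theta_1,\dots,\theta_{n-1}$, and each $J^{(i)}$
is a cascade of length $n-1$ with base $m$. The definition treats each column
separately. So a matrix whose $i$th column is the $i$th column of some cascade,
for each $i$, is itself a cascade, provided the lengths and bases agree.

Let $\Delta_k(J)$ be the largest absolute value of a $k\times k$ minor from the
first $k$ rows of $J$, and put $\Phi(J)=\prod_{k=1}^q\Delta_k(J)$. Products of
nested minors are a familiar device in the study of singularities of
determinantal varieties; see \citet{knutson}.

\begin{lemma}\label{le:cascade}
Let $0<\gamma<1$ and $\nu=\gamma q(q+1)/2$. If $J$ is a cascade of length $n$
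with base $m$, then $E\,\Phi(J)^{-\gamma}\le C^nm^{-\nu}$, where $C$ depends
only on $q$ and $\gamma$.
\end{lemma}

\pf{} Let $L_1,\dots,L_p$ be affine functions of a standard normal vector, and
let $D$ be any $p\times p$ minor of the matrix of their linear parts. Then
\begin{equation}\label{eq:forms}
E\prod_{k=1}^p|L_k|^{-\gamma}\le C|D|^{-\gamma}.
\end{equation}
Indeed, given its predecessors, $L_k$ is normal with a fixed standard deviation
$h_k$, and $\prod h_k\ge|D|$ by Gram--Schmidt and Cauchy--Binet. Also
$E|N(\mu,h^2)|^{-\gamma}\le Ch^{-\gamma}$ for every $\mu$.

The lemma is clear for $n=0$. For $n\ge1$, condition on
$\theta_1,\dots,\theta_{n-1}$, which makes the columns of $J$ independent. Let
$M_k^i$ be the minor of $J$ on rows $1,\dots,k$ and columns $i,\dots,i+k-1$,
with $M_0^i=1$. Then $\Phi(J)\ge\prod_{k\le q}|M_k^1|$.

Fix $i$, put $p=q+1-i$, and hold the later columns fixed. Expanding along
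column $i$, the minor $M_k^i$ is $\pm M_{k-1}^{i+1}J(k,i)$ plus a linear
combination of $J(1,i),\dots,J(k-1,i)$. So $M_1^i,\dots,M_p^i$ are affine in
$\theta_n(\cdot,i)$. The matrix of their linear parts is a triangular matrix
with diagonal entries $\pm M_{k-1}^{i+1}$, multiplied by the first $p$ rows of
$J^{(i)}$. By (\ref{eq:forms}), integrating over column $i$ gives
\[
E\prod_{k=1}^{p}|M_k^i|^{-\gamma}\le
C\,\Delta_p(J^{(i)})^{-\gamma}\prod_{k=1}^{p-1}|M_k^{i+1}|^{-\gamma}.
\]
Applying this for $i=1,\dots,q$ in turn yields
\[
E[\Phi(J)^{-\gamma}\mid\theta_1,\dots,\theta_{n-1}]\le
C\prod_{i=1}^q\Delta_{q+1-i}(J^{(i)})^{-\gamma}.
\]
The left side does not depend on the order of the columns. Take the geometric
mean of this bound over the $q$ cyclic orders. Each pair $(k,i)$ then occurs
once, and the bound becomes
\[
C\prod_{i=1}^q\Phi(J^{(i)})^{-\gamma/q}\le
\frac Cq\sum_{i=1}^q\Phi(J^{(i)})^{-\gamma}.
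\]
Induction completes the proof. \done

Cascades arise as follows. Put $q=r-1$, and name $r$ of the levels of each
variable $0,1,\dots,q$. For $i\in[q]$, define
\[
I_i(v)=1[v=i],\qquad D_i(v)=1[v=i]-1[v=0].
\]

\begin{lemma}\label{le:path}
Let $v_0,\dots,v_n$ be distinct variables. Let $H$, $P_j$ and $g_j$ be fixed
functions of the joint configuration of $\mathbf V$. For $a,b\in[q]$, put
\[
N(a,b)=\sum H\,e^0_a(v_0)\,I_b(v_n)\prod_{j=1}^n
\Bigl[P_j+\rho\,g_j\sum_{i,i'\in[q]}\theta_j(i,i')\,
\tilde e^{\,j}_i(v_{j-1})\,e^j_{i'}(v_j)\Bigr],
\]
where the outer sum runs over all configurations. Each of $e^j,\tilde e^{\,j}$
is either $I$ or $D$. Suppose that, for each $j<n$, at least one of $e^j$ and
$\tilde e^{\,j+1}$ is $I$. Then $N$ is a cascade of length $n$ with base
\[
\rho^n\min_{i_0,\dots,i_n\in[q]}\Bigl|\sum H\prod_{j=1}^ng_j
\prod_{j=0}^nI_{i_j}(v_j)\Bigr| .
\]
\end{lemma}

\pf{} For $f=(i_{j+1},\dots,i_n)$, let $N_j^f(a,i)$ be the coefficient of
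\[
\theta_{j+1}(i,i_{j+1})\,\theta_{j+2}(i_{j+1},i_{j+2})\cdots
\theta_n(i_{n-1},i_n)
\]
in $N(a,i_n)$, and put $N_n=N$. This coefficient is affine in $\theta_j$. Since
$I_iI_{i'}=I_iD_{i'}=1[i=i']\,I_i$, only column $i$ of $\theta_j$ occurs in it.
The coefficient of $\theta_j(i',i)$ is $N_{j-1}^{(i,f)}(a,i')$. This is the
recursion that defines a cascade. By the same identity, $N_0^f$ is diagonal,
and its diagonal entries are $\rho^n$ times the sums in the statement. \done

\subsection*{The Cost of a Cancellation}

\pf{ of Theorem \ref{th:cost}} Let $q=r-1$. Choose $\gamma<1$ with
$\lambda=\gamma q(q-1)/2$, and put $\nu=\gamma q(q+1)/2$.

\step{Step 1: a route.} In $\mathcal G_\delta$, take a path from $A$ to $B$
that is active given $\bS$ and has the fewest colliders. Call the colliders
$C_1,\dots,C_k$. For each $C_h$, take a shortest directed path in
$\mathcal G_\delta$ from $C_h$ to $\bS$, and call it {\it tail} $h$. It has
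length zero if $C_h\in\bS$.

As in \citet{gp}, the tails are disjoint and meet the path only at their first
vertices. Indeed, suppose a tail returned to the path. Rerouting along it up to
its first return removes its collider. If this creates a collider at the point
of return, then by acyclicity the discarded segment contained a second one. If
instead two tails met, rerouting through their first meeting point replaces at
least two colliders by one. In each case we get an active path with fewer
colliders, a contradiction.

The path and the tails form the {\it route}. Let $v_0=A,v_1,\dots,v_L=B$ be the
vertices of the path that are not colliders. Consecutive ones are either
adjacent or are the two path parents of a collider.

\step{Step 2: a perturbation.} Put $\rho=c\delta$. If $v$ has exactly one
parent $u$ along the route, add to its table
\[
\rho\sum_{i,j\in[q]}\theta^v(i,j)\,I_i(u)\,D_j(v).
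\]
If $v$ is a collider with path parents $u$ and $u'$, add
\[
\rho\sum_{i,i',j\in[q]}\theta^v(i,i',j)\,I_i(u)\,I_{i'}(u')\,D_j(v).
\]
Leave the other tables unperturbed. These additions preserve normalization, and
they involve only edges of strength at least $\delta$. So Lemma \ref{le:slice}
applies, with all $\theta$ in $[-1,1]$, if $c$ is small.

Lebesgue measure on a cube is at most a constant times Gaussian measure. We may
therefore fix the base tables, take all $\theta$ to be independent standard
normal, and bound the probability that the perturbed tables lie in $K(\sigma)$
and have $\dep\le\epsilon$. We may assume that the unperturbed tables have
entries at least $\eta$, as otherwise this event is empty.

\step{Step 3: the tails.} For $h=1,\dots,k$ in turn, we choose a value
$s_h\in[q]$ for the last vertex of tail $h$, and a unit vector
$u_h\in\mathbb R^q$. These choices depend only on the perturbations of the
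vertices after the first in tails $1,\dots,h$. Given them, let $\Psi_h$ be the
product of
\begin{itemize}
\item the function $\sum_ju_h(j)D_j(C_h)$;
\item the perturbed tables of the vertices of tail $h$ other than $C_h$;
\item the indicator that the last vertex of tail $h$ equals $s_h$.
\end{itemize}
Let $H_0$ be the product of all unperturbed tables and of the indicator that
every variable of $\bS$ off the route equals $1$. Let $f$ assign values in
$[q]$ to $v_0,\dots,v_L$ and to all vertices of tails $h+1,\dots,k$. Write
$1_f$ for its indicator, and define
\[
m_h=\min_f\Bigl|\sum H_0\,\Psi_1\cdots\Psi_h\,1_f\Bigr| .
\]
For $h=0$ all terms are nonnegative, so $m_0\ge\eta^{|\mathbf V|}$. We claim
that the choices can be made so that, with $n_h$ the length of tail $h$,
\begin{equation}\label{eq:tail}
E[m_h^{-\nu}\mid\text{earlier tails}]\le C\,(\rho^{n_h}m_{h-1})^{-\nu}.
\end{equation}

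For each $f$ in the definition of $m_h$, let $N^f(j,s)$ be the sum in that
definition when $u_h$ is the $j$th coordinate vector and $s_h=s$. Apply Lemma
\ref{le:path} along tail $h$, with $H=H_0\Psi_1\cdots\Psi_{h-1}1_f$, with every
$e^j=D$, every $\tilde e^{\,j}=I$ and every $g_j=1$. It shows that $N^f$ is a
cascade with base $\rho^{n_h}m_{h-1}$.

For any selection $f(1),\dots,f(q)$, the matrix $N$ with columns
$N^{f(s)}(\cdot,s)$ is also such a cascade. Put
$\mu=\max_s\min_f\|N^f(\cdot,s)\|$. For the selection that attains these
minima, all columns have norm at most $\mu$, so $\Phi(N)\le\mu^{q(q+1)/2}$ by
Hadamard's inequality. Thus $\mu^{-\nu}$ is at most the sum of
$\Phi(N)^{-\gamma}$ over the finitely many selections. Lemma \ref{le:cascade}
bounds its conditional expectation by the right side of (\ref{eq:tail}).

Let $s_h$ attain the maximum in $\mu$. Choose $u_h$, measurably, so that
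$|u_h\cdot N^f(\cdot,s_h)|\ge c\|N^f(\cdot,s_h)\|$ for all $f$. This is
possible for a small constant $c$, because a uniformly random unit vector then
satisfies these finitely many conditions with positive probability. Now
$m_h\ge c\mu$, which proves (\ref{eq:tail}).

\step{Step 4: the path.} Let $s$ be the value of $\bS$ chosen in Step 3, and put
\[
J(a,b)=P(A=a,B=b,\bS=s),\qquad a,b\in[q],
\]
computed from the perturbed tables. Condition on the perturbations used in
Step 3. For each collider $C_h$, condition also on the components of the vectors
$\theta^{C_h}(i,i',\cdot)$ orthogonal to $u_h$. Their components along $u_h$
form a $q\times q$ standard normal matrix.

Now $J$ has the form in Lemma \ref{le:path} along $v_0,\dots,v_L$. We have
$g_j=1$ when $v_{j-1}$ and $v_j$ are adjacent on the path, and
$g_j=\sum_iu_h(i)D_i(C_h)$ when they are joined through $C_h$. A factor $D$
occurs at $v_j$ only for a path edge pointing into $v_j$, and there is at most
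one such edge. So $J$ is a cascade with base $\rho^Lm_k$. Lemma
\ref{le:cascade} and (\ref{eq:tail}) give
\[
E\,\Phi(J)^{-\gamma}\le C\rho^{-\nu|\mathbf V|}.
\]

If the perturbed tables lie in $K(\sigma)$ and $\dep(A,B\mid\bS)\le\epsilon$,
then $J$ is entrywise within $\epsilon$ of a bounded matrix of rank one. Hence
$\Delta_i(J)\le C\epsilon^{i-1}$ for each $i$, and
$\Phi(J)\le C\epsilon^{q(q-1)/2}$. Markov's inequality proves the theorem, with
$b=\nu|\mathbf V|$. \done

\pf{ of Theorem \ref{th:faith}} Choose $a(F)<\lambda<\binom{r-1}2$. Choose
$\delta_1>0$ with $\Pi(\sigma_e\ge\delta_1)>0$ for all $e$. With probability at
least $c\epsilon^{a(F)}$, all strengths in $F$ are at most $c\epsilon$ and all
others are at least $\delta_1$.

For such $\sigma$, every triple in $\mathcal I$ has $\dep\le\epsilon$, by (F).
Every triple in $\mathcal D$ is d-connected in $\mathcal G_{\delta_1}$. By
Theorem \ref{th:cost}, if $\kappa$ is small then all of them have
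$\dep\ge\kappa$ with probability at least $1/2$. Thus
$\Pi(E(\epsilon,\kappa))\ge c\epsilon^{a(F)}$.

Put $\delta=\epsilon^\beta$. On $E(\epsilon,\kappa)$ and for small $\epsilon$,
no triple in $\mathcal D$ is d-separated in $\mathcal G_\delta$, again by (F).
So if $\mathcal G_\delta$ fails to explain the lists, some triple in
$\mathcal I$ is d-connected in it and has $\dep\le\epsilon$. By Theorem
\ref{th:cost}, the conditional probability of this is at most
$C\epsilon^{\lambda-b\beta-a(F)}$. This tends to zero for small $\beta$. In a
finite mixture, the upper bound holds in every component, and the lower bound
is needed in only one. \done

\pf{ of Proposition \ref{pr:chain}} Let $q=r-1$. The $j$th transition matrix
acts on the $q$-dimensional space of row vectors with sum zero. Call this
action $M_j$. Then $\dep(V_0,V_q)$ is within constant factors of
$\|M_1\cdots M_q\|$.

Given $\sigma$, the $M_j$ are independent. The law of $M_j$ is at most $C$
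times the uniform law on the Frobenius ball of radius $C\sigma_j$. If
$\sigma_j\ge1/2$, it is at least $c$ times the uniform law on the ball of
radius $c$. Let $G(t)$ be the probability that $\|M_1\cdots M_q\|\le t$ when
the $M_j$ are uniform on the unit ball. By homogeneity, in both parts,
\begin{equation}\label{eq:chain}
\Pi(E_\epsilon)\ge cG(c\epsilon),\qquad
\Pi(E_\epsilon\mid\sigma)\le C\,G\Bigl(C\epsilon\big/\textstyle\prod_j\sigma_j\Bigr).
\end{equation}

(a) Suppose $M_1\cdots M_{j-1}$ is within $O(t)$ of a matrix whose rows lie in
a subspace of dimension $q-j+1$. Take an orthonormal basis of that subspace.
With probability at least $ct^j$, the image under $M_j$ of the last basis
vector is within $t$ of the span of the images of the other $q-j$. In that case
$M_1\cdots M_j$ is within $O(t)$ of a matrix of rank at most $q-j$. Doing this
for $j=1,\dots,q$ gives $G(t)\ge ct^{q(q+1)/2}$.

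(b) Choose $\binom r2<\lambda<a$. Then $G(t)/t^\lambda\to\infty$ as $t\to0$. So
there are $t_n\to0$ with $G(t)\le2(t/t_n)^\lambda G(t_n)$ for all $t\ge t_n$.
Taking $c\epsilon_n=t_n$ in (\ref{eq:chain}) gives
\[
\Pi(\mathcal G_\delta\ne\mathcal G\mid E_{\epsilon_n})\le
C\,E\Bigl[\prod_j\sigma_j^{-\lambda}\ ;\ \min_j\sigma_j<\delta\Bigr].
\]
Since $\lambda<a$, the right side tends to zero with $\delta$. \done

\pf{ of Corollary \ref{co:cont}} Given $\lambda$, take a power of two $r$ with
$\binom{r-1}2>\lambda$. In the proof of Theorem \ref{th:cost}, let the levels
of a variable be the $r$ dyadic intervals. Replace sums by integrals over the
variables outside $\bS$, and evaluate each variable of $\bS$ at the left
endpoint of the chosen interval.

Each perturbation in Step 2 is a finite combination of functions
$\phi_{v,T,k}$ in which $T$ consists of route parents of $v$, so that
$\sigma_T\ge\delta$. For small $c$, it therefore translates finitely many of
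the $\xi$ by at most $1$. Condition on the other $\xi$. The proof of Lemma
\ref{le:slice} applies with $K$ a cube and $K^+=2K$.

All unperturbed conditional densities lie in $[1/2,3/2]$, so
$m_0\ge(2r)^{-|\mathbf V|}$. Steps 3 and 4 are otherwise unchanged. Fact (F)
holds in the supremum norm, by setting the strengths in $F$ to zero. The proof
of Theorem \ref{th:faith} now applies with any $\lambda>a(F)$. \done

\subsection*{The Threshold for Rule 1}

\pf{ of Theorem \ref{th:rule}} Condition (i) is independent of the table of $Y$
and of the strengths of the edges into $Y$. Condition (ii) holds if every edge
into $Y$ from outside $\bZ\cup\{X\}$ has strength at most $c\epsilon$. So, in
both parts,
\begin{equation}\label{eq:lower}
\Pi(R_\epsilon)\ge c\,\epsilon^\alpha .
\end{equation}

We prove (b) first. Put $\delta=\epsilon^{\beta'}$ for a small $\beta'>0$. By
Theorem \ref{th:cost} and (\ref{eq:lower}), with conditional probability
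tending to one, $W$ and $Y$ are d-separated given $\bZ\cup\{X\}$ in
$\mathcal G_\delta$. By (i) and (F), that graph has a path from $W$ to $X$ that
is active given $\bZ$. This path points into $X$, because it cannot pass
through $Y$. A back-door path from $X$ to $Y$ that is active given $\bZ$ would
join it at the collider $X$, contradicting the d-separation. So $\bZ$ satisfies
the back-door criterion in $\mathcal G_\delta$, and $\bias=O(\delta)$ by (F).
Any $\beta<\beta'$ will do.

For (a), the limit follows from the stated inequality and (\ref{eq:lower}). We
prove the inequality conditionally on $\sigma$.

\step{Step 1: bias makes a quadratic form large.} Suppose that $R_\epsilon$
holds and $\bias>\delta$. Then there are $z,x_0,y$ such that
$|E[g\mid x_0,z]-E[g\mid z]|>\delta$, where $g$ is the probability of $Y=y$
given $X=x_0$ and the covariates. By a union bound, we may fix $z,x_0,y$, and
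also a level $w$ that satisfies (i) in this stratum. From now on, all
expectations are conditional on $z$.

Put $f=1[W=w]$, $u_x=E[f\mid x]$ and $v_x=E[g\mid x]$. The $u_x$ have range at
least $\kappa$, and the $v_x$ have range greater than $\delta$. Hence some pair
of levels satisfies
\begin{equation}\label{eq:pair}
|u_x-u_{x'}|\ge\kappa/2,\qquad|v_x-v_{x'}|\ge\delta/3 .
\end{equation}
For otherwise the two levels with extreme $u$ would have $v$ values within
$\delta/3$ of each other. Every other level would have a $v$ value within
$\delta/3$ of one of these two, and the range of $v$ would be at most $\delta$.

Let $\pi_x$ be the probability of $X=x$ given the covariates, and put
$p_x=E\pi_x\in[\eta,1]$. Consider the quadratic form
\[
Q(\pi)=E[\pi]\,E[\pi fg]-E[\pi f]\,E[\pi g],
\]
and let $B$ be its symmetric bilinear form. Direct calculation gives
$Q(\pi_x)=p_x^2\Cov(f,g\mid x)$ and
\[
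(u_x-u_{x'})(v_x-v_{x'})=-Q(\pi_x/p_x-\pi_{x'}/p_{x'}).
\]
By (\ref{eq:pair}), there are levels $x_1,x_2$, possibly equal, with
\begin{equation}\label{eq:big}
|B(\pi_{x_1},\pi_{x_2})|\ge c\delta .
\end{equation}
Fix them too, by another union bound.

\step{Step 2: a perturbation.} Let $t_0$ be a small constant. Let $T$ be an
$\ell\times\ell$ matrix with unit diagonal and other entries in $[0,t_0]$. Call
its columns $T_x$, and put $\mu=T^{-1}\mathbf 1$. From a base table $\pi^0$ for
$X$, define
\[
\pi_x=\mu_x\sum_{x'}T_{x'x}\,\pi^0_{x'} .
\]
This preserves normalization, because $T\mu=\mathbf 1$. Let $P_x^0$ be the part
of the base table of $Y$ with $X=x$. For $x\ne x_0$ and $t_x\in[0,t_0]$,
replace it by $(1-t_x)P^0_x+t_xP^0_{x_0}$.

The inverse maps change entries by $O(t_0)$ and multiply strengths by at most
$1+O(t_0)$. So Lemma \ref{le:slice} applies to these two tables. On a slice,
$g$ is fixed, and so is the matrix $\Gamma=(B(\pi^0_x,\pi^0_{x'}))_{x,x'}$. Put
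$h_x=T_x^\top\Gamma T_x$. Then $|\Cov(f,g\mid x)|\ge c|h_x|$, and
(\ref{eq:big}) implies
\begin{equation}\label{eq:grad}
\|\Gamma T_{x_1}\|\ge c\delta .
\end{equation}
In particular, we may assume $\|\Gamma\|\ge c\delta$.

\step{Step 3: integration.} Condition (ii) requires
$|\Cov(f,1[Y=y]\mid x)|\le\epsilon$ for every $x$. For $x=x_0$, this covariance
is $\Cov(f,g\mid x_0)$. For $x\ne x_0$ and fixed $T$, it is an affine function
of $t_x$ whose value at $t_x=1$ is $\Cov(f,g\mid x)$. If that value exceeds
$2\epsilon$ in modulus and the condition holds for some $t_x\in[0,t_0]$, the
slope is at least half that modulus. So integrating over the $t_x$ bounds the
measure of the slice by
\[
C\int 1[(\ref{eq:grad})\text{ holds}]\prod_x\min(1,\epsilon/|h_x|)\ dT .
\]
This integral factorizes over the columns of $T$.

We use the following case of the inequality of \citet{cw}. On a fixed cube, a
polynomial $h$ of degree at most two with a coefficient of modulus at least $m$
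satisfies $\Leb\{|h|\le\tau\}\le C(\tau/m)^{1/2}$. The coefficients of $h_x$
are the entries of $\Gamma$, up to factors of two. Hence, for $x\ne x_1$,
\[
\int\min(1,\epsilon/|h_x|)\,dT_x=\int_0^1\Leb\{|h_x|\le\epsilon/s\}\,ds
\le C(\epsilon/\delta)^{1/2}.
\]

For $x=x_1$ we have the stronger bound
$\Leb\{|h_x|\le\tau,\ (\ref{eq:grad})\text{ holds}\}\le C\tau/\delta$. It
suffices to prove this when $\tau/\delta$ is small. The partial derivatives of
$h_x$ are $2(\Gamma T_x)_{x'}$ for $x'\ne x$, and
\[
h_x=(\Gamma T_x)_x+\sum_{x'\ne x}T_{x'x}(\Gamma T_x)_{x'} .
\]
So (\ref{eq:grad}) and $|h_x|\le\tau$ force some partial derivative to have
modulus at least $c\delta$. Along each line in that direction $h_x$ has at most
two monotone pieces, which gives the bound. The factor for $x_1$ is therefore
at most $C(\epsilon/\delta)\log(\delta/\epsilon)$. Multiplying the $\ell$
factors completes the proof. \done

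\pf{ of Proposition \ref{pr:sharp}} Let $U,W,H\in\{\pm1\}$ have the strictly
positive distribution
\[
P(u,w,h)=\frac18\Bigl[1+\frac{u(w+h)}4+wh\Bigl(\frac u{16}-\frac1{64}\Bigr)\Bigr].
\]
Given these, let $H_1,\dots,H_d\in\{\pm1\}$ be independent with mean $H/2$. The
only parent of $X$ is $U$. The parents of $Y\in\{0,1\}$ are $X$ and
$H_1,\dots,H_d$. The edges $U\to X$ and $X\to Y$ have strength $1$, and
$H_k\to Y$ has strength $\sigma_k$.

Write $m_x=E[U\mid X=x]$ and $P(Y=1\mid x,H)=\bar y_x+b_xH$. Then
\[
\Cov(W,Y\mid x)=b_x\Cov(W,H\mid x)=-\frac{b_x}{16}\Bigl(m_x-\frac12\Bigr)^2,
\]
and the bias at level $x$ is $|b_xm_x|/4$.

\step{Upper bound.} Let $\sigma^*=\sigma_k$ be the largest of
$\sigma_1,\dots,\sigma_d$. Apply Lemma \ref{le:slice}, adding
$c\,\sigma^*t_xH_k$ to the probability of $Y=1$ at level $x$. It gives
\[
\Pi(|b_x|\le\tau_x\text{ for all }x\mid\sigma)\le
C\prod_x\min(1,\tau_x/\sigma^*).
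\]
Since $EU=0$, some level $x_1$ has $m_{x_1}\le0$, and that level contributes a
factor of at most $C\epsilon/\sigma^*$. For each fixed $x_1$, the other $m_x$
have a bounded joint density and are independent of the table of $Y$. After
integration, each contributes at most $C(\epsilon/\sigma^*)^{1/2}$. Thus
\[
\Pi(R_\epsilon)\le C\epsilon^{(\ell+1)/2}\,E[(\sigma^*)^{-(\ell+1)/2}].
\]
The expectation is finite, because $\Pi(\sigma^*\le t)=t^\alpha$ with
$\alpha>(\ell+1)/2$.

\step{Lower bound.} Restrict to strengths of at least $1/2$, and fix a level
$x_1$. For $x\ne x_1$, take
\[
P(x\mid U=1)=\frac3{4\ell},\qquad P(x\mid U=-1)=\frac1{4\ell},\qquad
P(Y=1\mid x,H_1,\dots,H_d)=\frac12+\frac{H_1}8 .
\]
At level $x_1$, let $Y$ be a fair coin. This point is interior to the polytope.
It has $m_x=1/2$ and $b_x=1/16$ for $x\ne x_1$, and it has $b_{x_1}=0$. In a
neighbourhood of it, (i) holds for small $\kappa$, and the bias exceeds
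$\delta_0=1/200$.

In that neighbourhood, the functions $b_{x_1}$ and $m_x$ for $x\ne x_1$ have
independent differentials. So the conditions $|b_{x_1}|\le\epsilon$ and
$|m_x-1/2|\le\sqrt\epsilon$ for $x\ne x_1$ have probability at least
$c\epsilon^{(\ell+1)/2}$ there. They imply (ii). Dividing by the upper bound
completes the proof. The bias at $x_1$ is $O(\epsilon)$ on this event, so the
ACE between $x_1$ and any other level is biased as well. \done

\end{document}
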